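\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{counterexample}{Counterexample}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UM}{\mathcal{U}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\why}[1]{\tag*{$\triangleright$ #1}}

\title{Penalized Descent: A Short Convergence Proof for\\
Weight Difference Compression in SDP4Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

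\begin{document}
\maketitle

\begin{abstract}
Distributed training can save bandwidth by sending compressed gradients and
compressed weight differences. Jia et al.\ proved that their scheme of this
kind, SDP4Bit, retains the rate of SGD on smooth non-convex objectives. Their
proof derives one recursion for the objective and another for the compression
error, and then combines the two. The shorter Lyapunov proofs in the error
feedback literature do the same. We give a proof by \textbf{penalized descent}
that needs neither recursion. A quadratic penalty centered at the compressed
weights does not change the gradient there, so each iteration is also a gradient
step on a penalized objective. One application of the descent lemma and one
completed square then give an inequality that telescopes. This proves the full
theorem under the same assumptions, with its two constants reduced by factors of
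$4$ and at least $\sqrt{10}$.
\end{abstract}

\section{Introduction}

When the optimizer state of a large model is sharded over many workers, both
gradients and weights cross the network at every iteration.
SDP4Bit~\cite{sdp4bit} compresses both. It keeps accurate \emph{main weights}
$w_t$, evaluates gradients at \emph{compressed weights} $\tw_t$, and moves the
latter toward the former by a compressed difference. The main theorem
of~\cite{sdp4bit}, Theorem~4.1 there, gives an $\mathcal{O}(1/\sqrt{T})$ rate on
smooth non-convex functions. The weight compressor may be biased, and up to an
absolute constant its quality affects only the $\mathcal{O}(1/T)$ term.

The difficulty is that the gradient is evaluated at one point and applied at
another. Following Stich and Karimireddy~\cite{sk}, the original proof estimates
$f(w_t)$ and $\|w_t-\tw_t\|^2$ separately, unrolls the second estimate, and
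exchanges a double sum. The simplest earlier technique that we know replaces the
unrolling by a weighted sum of the two estimates~\cite{stich20,econtrol}. This
shortens the last stage, but \emph{both estimates must still be proved, each with
its own treatment of the noise and its own use of Young's inequality}.

We avoid the two estimates by means of two observations.
(1)~\textbf{Compression Relaxes a Penalty}: if the gap between the two copies of
the weights is charged $\frac L2\|w_t-\tw_t\|^2$, weight compression multiplies
the charge by at most $1-\delta$ in expectation.
(2)~\textbf{The Penalty Preserves the Gradient}: the charge has zero gradient at
$\tw_t$, so the algorithm already computes a stochastic gradient of the penalized
objective. The paper contributes the following.
\begin{itemize}
\item We prove the convergence theorem of SDP4Bit from a single four-line chain
of inequalities. The only result we quote is the quadratic upper bound for smooth
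functions.
\item We keep the original assumptions, cover a larger range of learning rates,
and obtain smaller constants.
\item We show that the same chain handles varying learning rates and, for exact
gradients, locates the sharp learning rate threshold.
\end{itemize}

\section{Preliminaries}

\subsection{Smooth Functions}
Norms are Euclidean. A differentiable $F:\R^d\to\R$ is \emph{$M$-smooth} if its
gradient is $M$-Lipschitz. Integrating the gradient along a segment gives the
\emph{descent lemma}~\cite[Lemma~1.2.3]{nesterov}:
\begin{equation}\label{eq:descent}
F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\tfrac M2\|y-x\|^2
\qquad\text{for all }x,y\in\R^d .
\end{equation}

\subsection{Weight Difference Compression}
Algorithm~\ref{alg:main} is the method analyzed in~\cite{sdp4bit}. It uses a
gradient compressor $\UM_g$ and a weight compressor $\CM_w$. As in that analysis,
every sample and every compressor call uses fresh randomness. We write $\E_t$ for
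the expectation conditional on the history up to and including $(w_t,\tw_t)$.

\begin{algorithm}[ht]
\caption{The SGD form of SDP4Bit~\cite{sdp4bit}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE starting point $w_0=\tw_0$, learning rate $\eta$
\FOR{$t=0,1,2,\dots$}
\STATE $\tg_t\leftarrow\UM_g(g_t)$, where $g_t=\nabla f(\tw_t;\zeta_t)$
\STATE $w_{t+1}\leftarrow w_t-\eta\tg_t$
\STATE $\tw_{t+1}\leftarrow\tw_t+\CM_w(w_{t+1}-\tw_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Methodology}

Let $f$ be $L$-smooth with minimum value $f^*$, and let $\CM_w$ have relative
mean squared error at most $1-\delta$. Section~\ref{sec:convergence} states the
hypotheses formally.

\subsection{Compression Relaxes a Penalty}
We measure progress by a potential $V_t$ and attach a penalized objective $F_t$
to iteration $t$:
\begin{equation}\label{eq:VF}
V_t=f(w_t)-f^*+\frac L2\|w_t-\tw_t\|^2,
\qquad
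F_t(u)=f(u)-f^*+\frac{(1-\delta)L}{2}\|u-\tw_t\|^2 .
\end{equation}
The new gap $w_{t+1}-\tw_{t+1}$ is the error of $\CM_w$ on the input
$w_{t+1}-\tw_t$. The guarantee of the compressor therefore reads
$\E_t V_{t+1}\le\E_t F_t(w_{t+1})$. After this step the weight compressor plays
no further role.

\subsection{The Penalty Preserves the Gradient}
The function $F_t$ is $2L$-smooth, and $\nabla F_t(\tw_t)=\nabla f(\tw_t)$. Thus
\emph{the move from $w_t$ to $w_{t+1}$ is an SGD step on $F_t$, with the gradient
taken at distance $r=\|w_t-\tw_t\|$ from $w_t$}. Taking the gradient at the wrong
point costs an amount linear in $r$. However, the step starts from
$F_t(w_t)=V_t-\frac{\delta L}{2}r^2$, which leaves a reserve quadratic in $r$.
Completing the square eliminates $r$, so the compression error never has to be
estimated. The noise is multiplied only by the smoothness constant of $F_t$,
which explains why its contribution carries no factor $1/\delta$.

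\section{Theoretical Analysis}

\subsection{Counterexample for Untuned Learning Rates}
With the parameters defined in Section~\ref{sec:convergence}, put
\[
K=\frac2\delta+\rho\kappa+\rho+\kappa,\qquad
D=f(w_0)-f^*,\qquad
A_T=\frac1{T+1}\sum_{t=0}^T\E\|\nabla f(\tw_t)\|^2 .
\]
The bound stated in~\cite[Theorem~4.1]{sdp4bit}, for a learning rate
$\eta\le\frac1{10LK}$, is
\begin{equation}\label{eq:original}
A_T\le\frac{80LKD}{T+1}+4\sigma\sqrt{\frac{(11-\delta)(\kappa+1)LD}{T+1}} .
\end{equation}
The learning rate is a suitably chosen one: the original proof selects it in its
last step, through an existence lemma. The following example shows that this is
the only possible reading.

\begin{counterexample}
Run Algorithm~\ref{alg:main} on $f(w)=w^2/2$ from $w_0=1$, without noise or
compression, so that $L=1$, $K=2$ and $\sigma=0$. For $T=99$ the right side
of~\eqref{eq:original} is $0.8$, whereas
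$A_T=\frac1{100}\sum_{t=0}^{99}(1-\eta)^{2t}$ tends to $1$ as $\eta\to0$.
\end{counterexample}

We therefore prove a bound for every admissible learning rate, and also exhibit a
learning rate that achieves~\eqref{eq:original}.

\subsection{Convergence Analysis}\label{sec:convergence}
The compressor classes and the assumptions are those of~\cite{sdp4bit}.

\begin{definition}[Unbiased $\kappa$-approximate compressor~\cite{qsgd}]
\label{def:U}
For $\kappa\ge0$, this is a random map $\UM$ such that every $v\in\R^d$ satisfies
$\E\,\UM(v)=v$ and $\E\|\UM(v)-v\|^2\le\kappa\|v\|^2$.
\end{definition}

\begin{definition}[$\delta$-approximate compressor~\cite{ef}]\label{def:C}
For $0<\delta\le1$, this is a possibly random map $\CM$ such that every
$v\in\R^d$ satisfies $\E\|\CM(v)-v\|^2\le(1-\delta)\|v\|^2$.
\end{definition}

\begin{remark}
At $\delta=0$ we have $K=\infty$, and~\eqref{eq:original} asserts nothing.
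Several workers are covered as in~\cite{sdp4bit}, where the aggregate of their
compressed gradients is assumed to obey Definition~\ref{def:U}.
\end{remark}

\begin{assumption}[Smoothness]\label{as:smooth}
The objective $f$ is $L$-smooth with $L>0$, and its minimum value $f^*$ is
finite.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
There are $\rho,\sigma\ge0$ such that, at every $w$, the stochastic gradient
$\nabla f(w;\zeta)$ has mean $\nabla f(w)$ and
$\E\|\nabla f(w;\zeta)-\nabla f(w)\|^2\le\rho\|\nabla f(w)\|^2+\sigma^2$.
\end{assumption}

Appendix~\ref{sec:proofs} contains the complete proof of the next result.

\begin{theorem}[Convergence error bound]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, let $\UM_g$ be unbiased
and $\kappa$-approximate, and let $\CM_w$ be $\delta$-approximate. For every
$T\ge0$ and every $0<\eta\le\frac1{3LK}$, Algorithm~\ref{alg:main} satisfies
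\begin{equation}\label{eq:any}
A_T\le\frac{2D}{\eta(T+1)}+2\eta L(\kappa+1)\sigma^2 .
\end{equation}
In particular, the learning rate
$\eta=\bigl(10LK+\sigma\sqrt{(\kappa+1)L(T+1)/D}\,\bigr)^{-1}\le\frac1{10LK}$
gives
\begin{equation}\label{eq:tuned}
A_T\le\frac{20LKD}{T+1}+4\sigma\sqrt{\frac{(\kappa+1)LD}{T+1}},
\end{equation}
and hence~\eqref{eq:original}. (If $D=0$, this learning rate is read as
$\frac1{10LK}$ when $\sigma=0$, and as $0$ otherwise.)
\end{theorem}

\begin{remark}
The two terms of~\eqref{eq:tuned} are smaller than those of~\eqref{eq:original}
by the factors $4$ and $\sqrt{11-\delta}$. Before tuning, the original proof
reaches~\eqref{eq:any} with the constants $8$ and $\frac25(11-\delta)\ge4$ in
place of $2$ and $2$. So Theorem~\ref{thm:main} also contains what that proof
gives for each fixed learning rate.
\end{remark}

\section{Evaluation}

\subsection{Comparison of Proofs}
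Write $G_t=\|\nabla f(\tw_t)\|$ and $r_t=\|w_t-\tw_t\|$. For small $\eta$, the
proof in~\cite{sdp4bit} first establishes
\begin{align*}
\E_t f(w_{t+1})&\le f(w_t)-\tfrac\eta4G_t^2+\tfrac{\eta L^2}{2}r_t^2
 +\tfrac{\eta^2L}{2}(\kappa+1)\sigma^2,\\
\E_t r_{t+1}^2&\le(1-\tfrac\delta2)r_t^2
 +(1-\delta)\eta^2\bigl(KG_t^2+(\kappa+1)\sigma^2\bigr).
\end{align*}
The second recursion is the delicate one. The noise must be separated from the
mean before Young's inequality is applied, or $\sigma^2$ acquires a factor
$1/\delta$. The Young parameter must then be tuned to keep a contraction. The
Lyapunov technique of~\cite{stich20,econtrol}, specialized to
Algorithm~\ref{alg:main}, adds a multiple of order $\eta L^2/\delta$ of the
second recursion to the first, and so it still needs both. Our proof derives
neither, and all its work is one estimate of about the length of the first.
Table~\ref{tab:steps} lists the steps. All three arguments end by telescoping and
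choosing $\eta$.

\begin{table}[ht]
\centering\small
\caption{Steps used by each technique to analyze Algorithm~\ref{alg:main}.}
\label{tab:steps}
\begin{tabular}{l|ccc}
\toprule
 & Unrolling~\cite{sdp4bit,sk} & Lyapunov~\cite{stich20,econtrol}
 & \textbf{This paper}\\
\midrule
One-step recursions & 2 & 2 & 1\\
Expansions averaged over the noise & 2 & 2 & 1\\
Young inequalities (completed squares) & 2 & 2 & 1\\
Contraction estimate for the error & yes & yes & no\\
Step that joins the recursions & double sum & tuned weight & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Ablation Study}
We vary two ingredients of the argument. Theorem~\ref{thm:main} depends on
neither variation.

\textbf{Learning Rate Schedules.}
The potential $V_t$ does not involve $\eta$. Lemma~\ref{lem:step} therefore
telescopes for any deterministic schedule $0<\eta_t\le\frac1{3LK}$, monotone or
not, and gives
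\[
\sum_{t=0}^T\eta_t\,\E G_t^2\le2D+2L(\kappa+1)\sigma^2\sum_{t=0}^T\eta_t^2 .
\]

\textbf{Weight of the Penalty.}
Suppose that $\kappa=\rho=\sigma=0$ and $s=\sqrt{1-\delta}>0$, and divide both
penalties in~\eqref{eq:VF} by $s$. Then $F_t$ is $M$-smooth with $M=(1+s)L$, and
the chain in the proof of Lemma~\ref{lem:step} becomes
\[
\E_tV_{t+1}-V_t
\le-\frac{\delta L}{2s}r_t^2+M\eta r_tG_t-\eta G_t^2+\frac{M\eta^2}2G_t^2
\le-\eta\Bigl(1-\frac{\eta}{\eta_{\max}}\Bigr)G_t^2,
\]
where $\eta_{\max}=\frac2L\cdot\frac{1-s}{1+s}$. Hence $\sum_t\E G_t^2<\infty$
for all $0<\eta<\eta_{\max}$. This fails at $\eta=\eta_{\max}$. Indeed, take
$f(w)=Lw^2/2$, $\CM_w(v)=(1+s)v$ and $w_0=1$. Then $\tw_1=2s-1$, and
$\tw_{t+1}-s\tw_t=-(\tw_t-s\tw_{t-1})$ for $t\ge1$. So
$|\tw_{t+1}-s\tw_t|=1-s$ for all $t$, and the gradients do not tend to zero.

\section{Related Work}

Error feedback was introduced to distributed training by Seide et
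al.~\cite{seide} and analyzed for contractive compressors
in~\cite{memory,ef,sk}. Gruntkowska, Tyurin and Richt\'arik~\cite{ef21p} studied
weight difference compression under the name EF21-P. They showed that it is a
reparameterization of error feedback, combined it with unbiased gradient
compression, and proved non-convex rates for the gradient at the main weights.
Evaluating $f$ at $w_t$, as we do, is the perturbed iterate idea
of~\cite{mania,memory}. The use of a Lyapunov function in place of unrolling
appears in Stich~\cite[Section~5.4]{stich20}, and a non-convex instance appears
in Gao, Islamov and Stich~\cite[Appendix~B.3]{econtrol}. Potentials of the form
``objective plus squared error'' are thus well established.

The closest precedent for an error weight free of the learning rate is the work
of Berg Thomsen, Taylor and Dieuleveut~\cite{tight1,tight2} on strongly convex
objectives with exact gradients. In our notation their optimal potential is
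$\|w_t-w^*\|^2+s^{-1}\|w_t-\tw_t\|^2$, and the factor $\frac{1-s}{1+s}$ already
occurs in their optimal learning rate. Quadratic penalties between two copies of
the weights are familiar from elastic averaging~\cite{easgd} and from proximal
analyses~\cite{dd}, and our choice of learning rate is standard~\cite{dekel}.
What we have not seen elsewhere is the application of the descent lemma to $F_t$,
which makes the error recursion unnecessary.

\section{Conclusion}
An iteration of SDP4Bit is a stochastic gradient step on a penalized objective,
followed by a compression step that relaxes the penalty. From this viewpoint the
convergence theorem needs one use of the descent lemma and one completed square.
Like the original theorem, ours concerns SGD. It would be interesting to find an
equally short argument for the AdamW updates used in practice.

\appendix
\section{Proofs}\label{sec:proofs}

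\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:main}, for $0<\eta\le\frac1{3LK}$, the
potential $V_t=f(w_t)-f^*+\frac L2\|w_t-\tw_t\|^2$ satisfies
\[
\E_tV_{t+1}\le V_t-\frac\eta2\|\nabla f(\tw_t)\|^2+L\eta^2(\kappa+1)\sigma^2 .
\]
\end{lemma}

\begin{proof}
Put $G=\|\nabla f(\tw_t)\|$ and $r=\|w_t-\tw_t\|$. Definition~\ref{def:U} and
Assumption~\ref{as:noise} give
\begin{equation}\label{eq:moments}
\E_t\tg_t=\nabla f(\tw_t),\qquad
\E_t\|\tg_t\|^2\le(\kappa+1)\E_t\|g_t\|^2
\le(\kappa+1)\bigl((\rho+1)G^2+\sigma^2\bigr).
\end{equation}
The function $F_t(u)=f(u)-f^*+\frac{(1-\delta)L}2\|u-\tw_t\|^2$ is $2L$-smooth
and has $\nabla F_t(\tw_t)=\nabla f(\tw_t)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:angle}
\ip{\nabla F_t(w_t)}{\nabla f(\tw_t)}\ge G^2-2LrG .
\end{equation}
Since $w_{t+1}-\tw_{t+1}=v-\CM_w(v)$ for $v=w_{t+1}-\tw_t$, we obtain
\begin{align*}
\E_tV_{t+1}
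&\le\E_tF_t(w_t-\eta\tg_t)
 \why{Definition~\ref{def:C}}\\
&\le F_t(w_t)-\eta\ip{\nabla F_t(w_t)}{\nabla f(\tw_t)}+L\eta^2\E_t\|\tg_t\|^2
 \why{\eqref{eq:descent}, \eqref{eq:moments}}\\
&\le V_t-\tfrac{\delta L}2r^2+2L\eta rG-\eta G^2+L\eta^2\E_t\|\tg_t\|^2
 \why{\eqref{eq:angle}}\\
&\le V_t-\eta G^2+L\eta^2\bigl(\tfrac2\delta G^2+\E_t\|\tg_t\|^2\bigr).
 \why{$\tfrac{L}{2\delta}(\delta r-2\eta G)^2\ge0$}
\end{align*}
By~\eqref{eq:moments}, the last bracket is at most
$(K+1)G^2+(\kappa+1)\sigma^2$. Finally, $K\ge2$ gives
$L\eta(K+1)\le\frac{K+1}{3K}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take expectations in Lemma~\ref{lem:step} and sum over $t=0,\dots,T$. As $V_0=D$
and $V_{T+1}\ge0$,
\[
\frac\eta2(T+1)A_T\le D+(T+1)L\eta^2(\kappa+1)\sigma^2,
\]
which is~\eqref{eq:any}. For $\sigma=0$, taking $\eta=\frac1{10LK}$
gives~\eqref{eq:tuned}. For $\sigma,D>0$, let
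$b=\sigma\sqrt{(\kappa+1)L(T+1)/D}$. Use $1/\eta=10LK+b$ in the first term
of~\eqref{eq:any} and $\eta\le1/b$ in the second:
\[
A_T\le\frac{20LKD}{T+1}+\frac{2Db}{T+1}+\frac{2L(\kappa+1)\sigma^2}{b}
=\frac{20LKD}{T+1}+4\sigma\sqrt{\frac{(\kappa+1)LD}{T+1}} .
\]
In the remaining case $D=0<\sigma$ we have $\eta=0$. Since $\CM_w(0)=0$ almost
surely, the iterates stay at the minimizer $w_0$, and $A_T=0$.
\end{proof}

\end{document}
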